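# Adding One to a Random Integer: BDD Lower Bounds for Every Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programming languages based on knowledge compilation can store a random integer as a binary decision diagram (BDD) over coin flips, with one root per bit. A distribution can be built from flips in many ways, and the choice can change the size of the BDD exponentially. We ask whether a blowup caused by addition can always be repaired by a better encoding of the result, and we show that it cannot. We give an explicit $b$-bit random integer $X$ with a BDD of size $O(b)$ such that every encoding of $X+1$ with polynomially many flips has size $2^{b/\mathrm{polylog}\,b}$. This is optimal up to the logarithmic factors. With any number of flips, the size is at least $2^{b^{1/3}/\mathrm{polylog}\,b}$. Both bounds follow from a nearly tight lower bound for a simple table-lookup program, which also rules out very coarse approximations. To our knowledge, this is the first superpolynomial lower bound in this representation for an efficiently samplable distribution.

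## 1 Introduction

A probabilistic program denotes a distribution. Languages such as Dice [Holtzen et al., 2020] perform exact inference by compiling the program to an ordered BDD whose variables are its coin flips. Cao et al. [2023] extended this approach to large integers by giving each binary digit its own root. They showed that the way a distribution is written matters: for $b$-bit integers, their CATEG_INT encoding takes $\Theta(b2^b)$ nodes and their BITWISE_INT encoding takes $\Theta(2^b)$. Their UNIFORM encoding does far better on uniform distributions.

These encodings differ in more than variable order. They use different flips, with different biases, and compute different Boolean functions. Classical BDD lower bounds concern a fixed function, so they do not constrain a compiler with this freedom. This raises a question: *if a random integer has a compact encoding, does the result of adding to it have one too?*

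Our first contribution is a lower bound that holds for all encodings of a distribution. We consider a table with $n$ rows of random row indices, together with the rows that they point to. The obvious encoding has size $2^{O(n)}$. We prove that size $2^{\Omega(n/\log^4 n)}$ is necessary, whatever flips, biases and variable order are used, and even if the encoding uses conditioning.

Our second contribution is a negative answer to the question. Incrementing a random integer can take it from linear size to nearly the size of its full probability table. Adding a suitable constant can also destroy every compact approximation.

Section 2 gives two motivating programs. Section 3 defines encodings and states the main theorem, and Section 4 applies it to arithmetic. Sections 5 and 6 cover related work and open questions. Full proofs are in the appendix.

## 2 Motivation

Consider a program that draws $b$ fair bits $x_1,\dots,x_b$, counts the number $k$ of ones, and returns $(x,x_k)$, where $x_0=0$. Its last output is the hidden weighted bit function, which needs $2^{\Omega(b)}$ nodes in every variable order [Bryant, 1991].

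The distribution itself is easy. Draw $k$ and $x_k$ first. Then draw the other bits from left to right, with a separate biased flip for each combination of $k$, $x_k$, position and running count. Every root can follow this process using $O(b^3)$ nodes. Re-encoding has removed a blowup that no reordering could remove.

Now consider another program in which random data are used to index themselves.

```
for a in 0..n-1, i in 0..d-1:
    x[a][i] = uniform(0, n)
for a in 0..n-1, i in 0..d-1:
    z[a][i] = x[x[a][i]]      // copy the row pointed to
return (x, z)
```

We take $n$ to be a power of two and call this distribution $\mathrm{LOOKUP}(n,d)$. Its output has $N=n(d+1)d\log n$ bits. The indexing can be written with equality tests and if-statements.

With one fair flip per bit of the table, each output bit depends on at most $n+\log n$ flips. The BDD therefore has at most $Nn2^n$ nodes. One might hope to draw some of the answers first, as in the previous example. We will show that no such rewriting saves more than a polylogarithmic factor in the exponent.

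## 3 Encodings & Their Limits

### 3.1 Distributions via BDDs

**Definition 1.** An *encoding* consists of independent flips $\omega_1,\dots,\omega_T$ with arbitrary real biases ($T\ge1$), and a multi-rooted BDD that tests them in this order. The BDD has one root per output bit and one *accept root*, which is true with positive probability. The encoded distribution is the law of the output bits, conditioned on the accept root being true. The *size* is the number of decision nodes.

When the accept root is constantly true, this is the notion of Cao et al. [2023]. The accept root models `observe`, and allowing it only strengthens our lower bounds.

To measure approximation we use the *overlap* $\sum_y\min\{\mu(y),\pi(y)\}$ of two distributions $\mu$ and $\pi$. It equals one minus their total variation distance.

### 3.2 What Re-encoding Can Do

**Proposition 1.** *The following distributions have encodings of polynomial size:*

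1. *the uniform distribution on any binary linear code;*
2. *a uniformly random permutation;*
3. *any distribution on bits computed by a polynomial-size smooth, decomposable probabilistic circuit with nonnegative weights.*

Codes and permutations are standard hard distributions for other kinds of samplers (Section 5). They are easy here because each root has its own memory. In a BDD of size $S$, one root remembers about $\log S$ bits, but all the roots together can remember more than the entropy of the output. Counting the information that crosses one level of the BDD therefore gives no useful bound.

### 3.3 A Distribution with No Compact Encoding

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be a sufficiently large power of two, and let $d\le n$. Suppose that an encoding with $T$ flips has overlap $\gamma>0$ with $\mathrm{LOOKUP}(n,d)$, and that*

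$$\log^2 n+\log\frac{T}{\gamma}\ \le\ \frac{c\,d}{\log^2 n}.\tag{1}$$

*Then its size is at least $2^{cn/\log^4 n}$.*

For polynomially many flips and constant overlap, $d=\Theta(\log^4 n)$ suffices. The bound is then $2^{N/\mathrm{polylog}\,N}$ in the output length $N$.

Taking $d=n$ removes the restriction on $T$. Flips that label no node can be deleted, so we may assume $T\le\max\{1,\text{size}\}$. Substituting this into (1) gives the following.

**Corollary 3.** *For large $n$, every encoding of size less than $2^{cn/\log^4 n}$ has overlap less than $2^{-cn/(2\log^2 n)}$ with $\mathrm{LOOKUP}(n,n)$.*

### 3.4 Idea of the Proof

We split the flips into a prefix and a suffix, at a point where the prefix contributes a small but definite share of the table's randomness. At that point the prefix knows little about which entries will point to a given row. Yet whichever entries do, each of their output roots must reproduce that row.

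So the prefix's contribution to a row must be present in the states of many roots that the prefix cannot identify. An entropy inequality shows that such information is nearly determined by the states of a few randomly chosen roots. The same small sample works for most rows at once. If the BDD is small, this describes the prefix's contribution in too few bits.

## 4 Consequences for Integer Arithmetic

Addition is cheap when the operands have independent bits that are interleaved in the variable order, since only a carry must be remembered. This does not extend to operands that merely have compact encodings.

**Theorem 4.** *For every sufficiently large $b$, there is an explicit $b$-bit random integer $X$ with the following properties.*

1. *Each bit of $X$ is a function of at most three fair flips. Hence $X$ has an encoding of size at most $7b$, in any variable order.*
2. *Every encoding of $X+1$ with at most $2^{\log^2 b}$ flips has size $2^{\Omega(b/\log^{15}b)}$.*
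3. *Every encoding of $X+1$ has size $2^{\Omega(b^{1/3}/\log^5 b)}$.*

The bounds concern the distribution of $X+1$ alone. The encoding need not represent $X$ or use its flips.

For comparison, BITWISE_INT encodes every $b$-bit distribution with fewer than $2^{b+1}$ nodes. Our $X$ uses at most $b$ flips, so compiling $X+1$ directly takes at most $b2^b$ nodes. Part 2 is thus tight up to the logarithmic factors.

The hardness in Theorem 4 lies in a rare event, so it applies to exact encodings. A different constant gives a robust statement.

**Theorem 5.** *For every sufficiently large $b$, there are an explicit $b$-bit random integer $X$ with an encoding of size $O(b\log b)$, and an explicit integer $k$, such that the following holds. Put $\ell=b^{1/4}/\log^5 b$. Every encoding of size at most $2^{\ell}$ has overlap at most $2^{-\ell}$ with the distribution of $X+k$.*

## 5 Related Work

*Encodings in probabilistic programs.* Cao et al. [2023] determine the sizes of particular encodings. Garg et al. [2024] construct compact encodings of discretized continuous distributions. Neither work bounds the size of all encodings of a distribution from below.

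*BDD lower bounds.* Exponential bounds over all variable orders are known for multiplication and the hidden weighted bit function [Bryant, 1991; Woelfel, 2005]. These bounds fix the Boolean function, and Section 2 shows that such a bound need not survive re-encoding. Chattopadhyay et al. [2022] prove a similar gap between computing and sampling.

*The complexity of distributions.* Our question belongs to the program of Viola [2012]. The closest model is the oblivious read-once branching program sampler of Chattopadhyay et al. [2022], in which all outputs share one small memory. They prove that good codes require exponential width. Encodings simulate those samplers, using one copy of the program per root, and they also generate all linear codes. They are therefore exponentially more succinct.

Codes are also hard for $\mathrm{AC}^0$ samplers [Lovett and Viola, 2012], and permutations are hard for shallow decision forests [Alekseev et al., 2025]. Byramji et al. [2026] give a unified treatment of local, circuit, small-space, communication and low-degree polynomial sources, which does not include the present model. Conversely, each bit of LOOKUP is a decision tree of depth $1+\log n$. Corollary 3 thus shows that encodings cannot efficiently simulate decision forests of logarithmic depth.

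*Techniques.* Lemma 6 uses conditionally independent copies, as in Zhang and Yeung [1998], to control a form of common information [Gács and Körner, 1973]. Revealing a few random coordinates to remove shared information is known as pinning or correlation rounding [Montanari, 2008; Raghavendra and Tan, 2012]. The final compression follows the pattern of Katz and Trevisan [2000] and uses rejection sampling as in Harsha et al. [2010]. The check bits in Theorem 4 are those of Tseitin [1968].

## 6 Conclusion

Compactly encoded random integers are not closed under addition, even addition of the constant 1. No compiler that represents the whole result by an ordered multi-rooted BDD can avoid this blowup.

Several questions remain open. We do not know whether part 2 of Theorem 4 holds without a bound on the number of flips. Our integers are constructed for the purpose, and we have no lower bound for $(X,Y,XY)$ with uniform operands. Finally, the proof uses the linear variable order, so it does not cover sentential decision diagrams.

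## A Proofs

### A.1 Compact Encodings (Proposition 1)

*Codes.* Use one fair flip per basis vector. Each output bit is a parity of flips, which has a linear-size BDD.

*Permutations.* Run the Fisher–Yates shuffle, drawing each swap index with its own chain of flips. Output the final position of each item. A root only needs to track the position of one item.

*Circuits.* Normalize the weights. Give each sum node a chain of flips that selects a child, and give each leaf a flip for its variable. Order the flips from the top of the circuit down. By smoothness and decomposability, the selections determine a tree with exactly one leaf per variable, and these leaves form a sample from the circuit. The root for bit $i$ takes the selected child at each sum node, and the unique child with $i$ in its scope at each product node. Its BDD is linear in the size of the circuit. ∎

### A.2 The Lower Bound (Theorem 2)

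#### A.2.1 Preliminaries

Logarithms are base 2. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. We use three standard facts.

- If $\mu\le2^k\nu$ pointwise, then $\mathrm{KL}(\mu\|\nu)\le k$.
- $I(\alpha;\beta)$ is at most the relative entropy of the law of $(\alpha,\beta)$ from any product distribution.
- Every real function $Y$ satisfies

$$\mathbb E_\mu Y\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu 2^Y.\tag{2}$$

Let $\pi=\mathrm{LOOKUP}(n,d)$. Row $x_a$ has $\Lambda=d\log n$ bits. A *slot* $j$ is one of the $nd$ positions of the table, and $p_j$ is its entry. On the support of $\pi$ we have $z_j=x_{p_j}$.

A *half* is a set $A$ of $n/2$ rows, and $x_A$ denotes their contents. Let $\mathrm{In}_A(a)$ be the set of slots $j$ in the rows of $A$ with $p_j=a$. Row $a$ is *poor for $A$* if $|\mathrm{In}_A(a)|<d/4$. A table is *regular* if, for every half $A$, fewer than $n/16$ rows are poor for $A$.

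Suppose for contradiction that an encoding satisfies (1) and has size $S<2^{cn/\log^4n}$. Set

$$W=S+2,\quad w=\log W,\quad \kappa=\log\frac{4T}{\gamma},\quad q=3\log n,\quad L=256q,\quad K=\frac{nd}{L}.$$

For large $n$, we have $\kappa\le cd/\log^2n$, $\ \log^4n\le cd$ and $w\le2cn/\log^4n$. Hence

$$nq^3+nq\kappa+q^2\Lambda w=O(cK).\tag{3}$$

All implied constants are absolute, and we choose $c<1$ small enough in terms of them. In particular, $n$, $\kappa$, $w$ and $nq^2$ are all $O(cK)$.

The *state* of a root at time $t$ is the node or terminal that it reaches after reading $\omega_1,\dots,\omega_t$. A state takes at most $W$ values. Together with $\omega_{>t}$, it determines the value of the root.

#### A.2.2 An Entropy Inequality

The following lemma concerns a quantity that can be read from each of $q$ locations. It says that the quantity is nearly determined by $q$ resampled locations.

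**Lemma 6.** *Let $\alpha$ and $B$ be finite random variables, where $B$ determines labels $J_1,\dots,J_q$. Let $\tau$ and $\sigma_j$, for each possible label $j$, be functions of $\alpha$. Suppose that $F$ is a function of $(\tau,B)$, and that for each $r$ it is almost surely a function of $(\sigma_{J_r},B)$.*

*Given $(\alpha,B)$, draw $\tilde J_1,\dots,\tilde J_q$ independently, where $\tilde J_r$ follows the conditional law of $J_r$ given $(\alpha,J_{<r})$. Then*

$$H\big(F\mid B,\ \tilde J_1,\sigma_{\tilde J_1},\dots,\tilde J_q,\sigma_{\tilde J_q}\big)\ \le\ 2^{-q}H(\tau)+q\,I(\alpha;B).$$

*Proof.* Put $C_q=B$. For $r=q,\dots,1$, use fresh randomness to draw $C'_r$ from the conditional law of $C_r$ given $(\alpha,J_{<r})$, and put $C_{r-1}=(C_r,C'_r)$.

Thus $C_r$ consists of $2^{q-r}$ copies of $B$ that share the labels $J_{\le r}$. Each copy has the original joint law with $\alpha$. The copies in $C'_r$ share $J_{<r}$ and a common $r$-th label, which we call $\tilde J_r$. These labels have the joint law required in the statement.

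Let $F_r$ and $F'_r$ list the values of $F$ on the copies in $C_r$ and $C'_r$. Define

$$M_r=(\tilde J_r,\sigma_{\tilde J_r}),\qquad \Phi_r=H(F_r\mid C_r,M_{\le r}),\qquad \lambda_r=I(\alpha;C_r\mid J_{\le r}).$$

Then $\Phi_0\le H(\tau)$, and $\Phi_q$ is the quantity that we must bound.

Given $(\alpha,J_{<r})$, the variables $C_r$, $C'_r$ and $M_{<r}$ are independent, and the first two are identically distributed. Also, $F'_r$ is determined by $(C'_r,M_r)$. Using $H(U,V)\ge H(U\mid V)+H(V\mid U)$ and symmetry, we get

$$
\begin{aligned}
\Phi_{r-1}&=H(F_r,F'_r\mid C_r,C'_r,M_{<r})\\
&\ge 2H(F_r\mid F'_r,C_r,C'_r,M_{<r})\\
&\ge 2H(F_r\mid C_r,C'_r,M_{\le r})\\
&=2\Phi_r-2I(F_r;C'_r\mid C_r,M_{\le r}).
\end{aligned}
$$

The pair $(C_r,M_{\le r})$ determines $(J_{<r},\tilde J_r)$, and $F_r$ is a function of $(\alpha,C_r)$. Given $(\alpha,J_{<r},\tilde J_r)$, the variable $C'_r$ is independent of $(C_r,M_{\le r})$. Therefore

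$$I(F_r;C'_r\mid C_r,M_{\le r})\le I(\alpha,C_r,M_{\le r};C'_r\mid J_{<r},\tilde J_r)=I(\alpha;C'_r\mid J_{<r},\tilde J_r)=\lambda_r.$$

It follows that $\Phi_r\le\frac12\Phi_{r-1}+\lambda_r$.

By the conditional independence of $C_r$ and $C'_r$,

$$\lambda_{r-1}\le2I(\alpha;C_r\mid J_{<r})=2\lambda_r+2I(\alpha;J_r\mid J_{<r}).$$

Downward induction and the chain rule give $\lambda_r\le2^{q-r}I(\alpha;B\mid J_{\le r})$. This is at most $2^{q-r}I(\alpha;B)$, since $B$ determines $J_{\le r}$. Hence

$$\Phi_q\le2^{-q}\Phi_0+\sum_{r=1}^q2^{r-q}\lambda_r\le2^{-q}H(\tau)+q\,I(\alpha;B).\qquad∎$$

#### A.2.3 Choosing the Cut

The right place to split the flips may depend on their values. We therefore pass to a reweighted distribution for which one place works.

**Lemma 7.** *There are a time $t$ and a distribution $\mu$ on the flips with the following properties, where $\alpha=\omega_{\le t}$ and $\beta=\omega_{>t}$.*

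- *(a) The output lies in the support of $\pi$, and its table $x$ is regular.*
- *(b) $I(\alpha;\beta)\le\kappa$ and $H(x)\ge n\Lambda-\kappa-w$.*
- *(c) There is a half $A=A(\omega)$ with $H(A,x_A\mid\beta)\le n+K+1$.*
- *(d) Assign to each value of $\beta$ a list of at most $2^k$ pairs, each consisting of a half and possible contents for it. The probability that $(A',x_{A'})$ is in the list for some half $A'$ is at most $2^{k+\kappa+w-K}$.*

*Proof.* Let $P$ be the law of the flips conditioned on acceptance. Let $y(\omega)$ be the output, with law $P_{\rm out}$. Define

$$m(\omega)=P(\omega)\min\{1,\ \pi(y(\omega))/P_{\rm out}(y(\omega))\}.$$

This measure has total mass $\gamma$ and satisfies $m\le P$. Its image under $y$ is at most $\pi$.

Call $\omega$ *undecided at $t$* if every half $A$ satisfies

$$P\big(x_A=x_A(\omega)\mid\omega_{>t}\big)\le2^{-K}.$$

No $\omega$ is undecided at $0$. If $\omega$ is not undecided at $T$, then for some half $A$ the contents $x_A$ lie in a fixed set of fewer than $2^K$ values. These $\omega$ have $m$-mass at most $2^{n+K-n\Lambda/2}$.

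In an irregular table, some half sends fewer than $nd/64$ entries into some set of $n/16$ rows. For a fixed pair of sets, this count is binomial under $\pi$, with mean $nd/32$. Chernoff's inequality and a union bound show that irregular tables have $m$-mass at most $4^ne^{-nd/256}$.

Both exceptional masses are $2^{-\Omega(nd)}$, whereas $\gamma\ge2^{-d}$ by (1). So mass at least $\gamma/2$ remains.

Partition the remaining $\omega$ into events $E_{t,v}$. Here $t\in\{1,\dots,T\}$ is the first time at which $\omega$ is undecided, and $v$ is the state $\theta_t$ of the accept root at that time. The numbers $2^{-\kappa}\big(P(\theta_t=v)+1/W\big)$ sum to $\gamma/2$ over all $(t,v)$. Hence some $(t,v)$ satisfies

$$m(E_{t,v})\ge2^{-\kappa}\big(P(\theta_t=v)+1/W\big).$$

Let $\mu$ be the normalized restriction of $m$ to this event. Then (a) holds, and

$$\mu\le2^\kappa P(\,\cdot\mid\theta_t=v),\qquad \mu\le2^{\kappa+w}m.\tag{4}$$

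Under $P(\,\cdot\mid\theta_t=v)$, the prefix is conditioned to reach $v$, and the suffix is conditioned to lead from $v$ to true. They are independent, so the first inequality in (4) gives $I(\alpha;\beta)\le\kappa$. The second gives every table probability at most $2^{\kappa+w-n\Lambda}$. This proves (b).

Each $\omega$ in the support of $\mu$ fails to be undecided at $t-1$. Let $A(\omega)$ be a half that witnesses this. Given $\beta$, there are two choices for $\omega_t$, at most $2^n$ choices for $A$, and then fewer than $2^K$ choices for $x_A$. This proves (c).

Finally, fix $\beta$ and one pair in its list. The conditional $P$-probability that this pair matches the table and that $\omega$ is undecided at $t$ is at most $2^{-K}$. Since $\mu$ is supported on undecided $\omega$ and $\mu\le2^{\kappa+w}P$, a union bound gives (d). ∎

#### A.2.4 The Prefix Cannot Locate the Copies

From now on $\omega\sim\mu$ and $A=A(\omega)$, and "poor" means poor for $A$.

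Given $\omega$, we draw labels $J^a=(J^a_1,\dots,J^a_q)$ independently for each row $a$. If $a$ is not poor, its labels are independent uniform elements of $\mathrm{In}_A(a)$, and we put $F_a=x_a$. If $a$ is poor, every label is a dummy symbol $\bot$, and $F_a=0$. A label takes at most $nd+1\le2^q$ values.

Let $\tau_a$ list the states at time $t$ of the $\Lambda$ roots for $x_a$. Let $\sigma_j$ list those for $z_j$, and let $\sigma_\bot$ be constant. Put $B_a=(\beta,J^a)$.

By Lemma 7(a), $F_a$ is a function of $(\tau_a,B_a)$, and also of $(\sigma_{J^a_r},B_a)$ for each $r$. We have $H(\tau_a)\le\Lambda w\le2^q$ and $I(\alpha;B_a)\le\kappa+q^2$. For labels $\tilde J^a$ resampled as in Lemma 6, we obtain

$$H\big(F_a\mid B_a,\tilde J^a,\sigma_{\tilde J^a}\big)\le h:=1+q\kappa+q^3.\tag{5}$$

We next show that the resampled labels are well spread. Given $(\alpha,J^a_{<r})$, call a slot $j$ *heavy for $(a,r)$* if

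$$\Pr[J^a_r=j\mid\alpha,J^a_{<r}]>\frac{L}{nd}.$$

At most $nd/L$ slots are heavy for $(a,r)$.

**Lemma 8.** *For each $r$, $\ \sum_a\Pr[\tilde J^a_r\text{ is a heavy slot for }(a,r)]\le16n/L$.*

*Proof.* The labels $\tilde J^a_r$ and $J^a_r$ have the same law given $(\alpha,J^a_{<r})$, so it suffices to treat $J^a_r$.

Let $Z=(\alpha,A,(J^a_{<r})_a)$. This determines all the heavy sets at level $r$. By Lemma 7(b) and (c),

$$H(A,x_A)\ge H(x)-n\Lambda/2\ge n\Lambda/2-\kappa-w,$$

$$I(A,x_A;\alpha)\le I(\beta;\alpha)+H(A,x_A\mid\beta)\le\kappa+n+K+1.$$

Using (3), we get

$$H(x_A\mid Z)\ge H(A,x_A\mid\alpha)-n-nq^2\ge n\Lambda/2-2K.$$

So the law of $x_A$ given $Z$ has average relative entropy at most $2K$ from the uniform distribution.

Let $Y$ count the slots $j$ in the rows of $A$ that are heavy for $(p_j,r)$. Fix $Z$, and suppose for a moment that $x_A$ were uniform. Then $Y$ would be a sum of independent indicators with total mean at most $\frac1n\cdot n\cdot\frac{nd}{L}$. This would give $\mathbb E\,2^Y\le e^{nd/L}$. By (2), the true expectation satisfies

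$$\mathbb EY\le2K+2nd/L=4nd/L.$$

Now condition on $\omega$ and all labels of levels below $r$. For a row that is not poor, $J^a_r$ is uniform on $\mathrm{In}_A(a)$, which has at least $d/4$ elements. For a poor row, it is not a slot. The sum in the lemma is therefore at most $4\,\mathbb EY/d\le16n/L$. ∎

#### A.2.5 Compressing Half of the Table

**Proof of Theorem 2.** Let $u_1,u_2,\dots$ be independent uniform slots, independent of $\omega$ and all the $J^a$. We generate the labels $\tilde J^a$ of every row from this one sequence.

Each row starts scanning at $u_1$ and treats $r=1,\dots,q$ in turn, continuing where the previous level stopped. At level $r$ it does the following.

1. Let $\nu$ be the law of $J^a_r$ given $(\alpha,J^a_{<r})$. Form $\nu'$ by removing the mass on $\bot$ and on heavy slots, and spreading it evenly over all slots. Then $\nu'\le(L+1)/(nd)$.
2. Scan the sequence, accepting $u_i$ with probability $\nu'(u_i)\,nd/(L+1)$. The first accepted slot $j$ has law $\nu'$, and the expected number of trials is $L+1$.
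3. With probability $\nu(j)\,\mathbf 1[j\text{ is not heavy}]/\nu'(j)$, set $\tilde J^a_r=j$. Otherwise draw $\tilde J^a_r$ from $\nu$ conditioned on being heavy or $\bot$.

Given $\omega$ and all the $J^a$, the labels $\tilde J^a_1,\dots,\tilde J^a_q$ of one row are independent and have the required laws. Hence (5) and Lemma 8 apply. Every resampled label that is neither heavy nor $\bot$ was accepted from the sequence.

Put $s=16q(L+1)=O(q^2)$. Call row $a$ *recovered* if all of the following hold.

- It is not poor.
- No $\tilde J^a_r$ is heavy for $(a,r)$.
- Its scan uses at most $s$ trials in total.
- The value of $F_a$ has conditional probability at least $2^{-16h}$ given $(B_a,\tilde J^a,\sigma_{\tilde J^a})$.

Each condition fails for at most $n/16$ rows in expectation. For the first this is regularity, and for the second it is Lemma 8 with $L=256q$. The third follows from Markov's inequality, and the fourth from Markov's inequality and (5). So with probability at least $1/2$, some half $A'$ consists of recovered rows.

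In that event, $(A',x_{A'})$ is determined by $\beta$ and the following data.

| Data | Logarithm of the number of choices |
|---|---|
| The half $A'$ | at most $n$ |
| The slots $u_1,\dots,u_s$ and the states $\sigma_{u_1},\dots,\sigma_{u_s}$ | at most $s(q+\Lambda w)$ |
| The labels $J^a$ and $\tilde J^a$, for $a\in A'$ | at most $nq^2$ |
| The value of $x_a$, among those with conditional probability at least $2^{-16h}$, for $a\in A'$ | at most $8nh$ |

Indeed, for a recovered row, every $\tilde J^a_r$ is either $\bot$ or one of $u_1,\dots,u_s$. Hence $\beta$ and the first three lines determine $(B_a,\tilde J^a,\sigma_{\tilde J^a})$. This leaves at most $2^{16h}$ candidates for $F_a=x_a$.

By (3), the right-hand column sums to $O(cK)$. We have thus assigned to each $\beta$ a list of $2^{O(cK)}$ pairs, and with probability at least $1/2$ the list contains some $(A',x_{A'})$. Lemma 7(d) now gives

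$$\tfrac12\le2^{O(cK)+\kappa+w-K}\le2^{-K/2}$$

when $c$ is small enough. This is false for large $n$. ∎

### A.3 Addition (Theorems 4 and 5)

We use two operations on an encoding of size $S$. Dropping output roots encodes a marginal distribution, and taking marginals cannot decrease overlap. Conjoining the accept root with an output root conditions on that output bit. By the usual product construction, this adds at most $(S+2)^2$ nodes and no flips.

**Lemma 9.** *For $d\le n$, the map $x\mapsto(x,z)$ has a fan-in-two Boolean circuit with $O(nd^2\log^3n)$ gates.*

*Proof.* Create a data record with key $a$ and payload $x_a$ for each row. Create a query record with key $p_j$ and name $j$ for each slot. There are $O(nd)$ records of $O(\Lambda)$ bits.

Sort the records by key, placing data before queries. In one sweep, copy the latest data payload into each query. Then sort the records back into their original positions.

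Batcher's [1968] network sorts $m$ records with $O(m\log^2m)$ comparators, and each comparator costs $O(\Lambda)$ gates. The total is $O(nd\Lambda\log^2n)$. ∎

**Proof of Theorem 4.** Place two circuits from Lemma 9 side by side, with parameters

$$n_1=\Theta(b/\log^{11}b),\qquad d_1=\lceil6c^{-1}\log^4n_1\rceil,\qquad n_2=d_2=\Theta(b^{1/3}/\log b).$$

Choose the powers of two $n_1,n_2$ so that the gates and outputs number fewer than $b$ in total.

Give every input and every gate a fair flip. For each gate, define a *check bit* that is 1 exactly when the gate's flip equals its Boolean function applied to the flips of its predecessors.

The digits of $X$, starting from the least significant, are:

1. all the check bits;
2. one zero, called the *guard*;
3. the flips of the output wires;
4. zeros as padding.

Each digit depends on at most three flips and so needs at most seven nodes. This proves part 1. Every input is also an output, so there are at most $b$ flips.

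In $X+1$, the guard is the conjunction of all the check bits, and the higher digits are unchanged. Each assignment to the inputs has exactly one extension that passes every check. Conditioned on the guard being 1, the inputs are therefore uniform, and the higher digits contain samples of $\mathrm{LOOKUP}(n_1,d_1)$ and $\mathrm{LOOKUP}(n_2,n_2)$.

An encoding of $X+1$ of size $S$ thus yields exact encodings of both distributions, with size $O(S^2)$ and the same flips.

If $\log T\le\log^2b$, then (1) holds for $(n_1,d_1)$ with $\gamma=1$, since $\log b\le2\log n_1$. Theorem 2 gives $\log S=\Omega(n_1/\log^4n_1)=\Omega(b/\log^{15}b)$.

For arbitrary $T$, Corollary 3 gives $\log S=\Omega(n_2/\log^4n_2)=\Omega(b^{1/3}/\log^5b)$. ∎

**Proof of Theorem 5.** Use one fair flip for each bit of the table in $\mathrm{LOOKUP}(n,n)$. Bit $i$ of $z_j$ equals

$$\bigvee_{a}\big([p_j=a]\wedge(\text{bit } i\text{ of }x_a)\big).$$

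This is a disjunction of $n$ terms, each a conjunction of at most $1+\log n$ literals. A bit of $x$ has the same form, with one literal repeated $n$ times.

For each of the $N$ output bits, give $X$ a field of $n$ digits that hold these terms, with a zero guard directly above it. This takes $(n+1)N=\Theta(n^4\log n)$ digits. Choose the largest power of two $n$ for which they fit in $b$ digits, and pad with zeros. Then $n=\Theta((b/\log b)^{1/4})$. Each digit needs at most $1+\log n$ nodes, so $X$ has an encoding of size $O(b\log b)$.

Let $k$ have ones in every field and zeros elsewhere. In $X+k$, a field carries into its guard exactly when one of its terms is true, and no carry leaves a guard. The guards of $X+k$ are therefore distributed as $\mathrm{LOOKUP}(n,n)$.

For large $b$, we have $\ell<cn/\log^4n\le cn/(2\log^2n)$. Dropping all roots except the guards and applying Corollary 3 completes the proof. ∎
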